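# Deriving Hydropathic Indices in Polynomial Time from Random Sequences with Unknown Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hydropathic index gives each letter a score, and a window of length $L$ is a *site* if its total score reaches a threshold. Akutsu, Bannai, Miyano and Ott showed that an index can be derived from sequences labelled only by the presence of a site. The exponent of their running time grows with the alphabet, and they asked for a faster method. We prove that, from random sequences of length $n$, an index with classification error at most $\varepsilon$ can be derived in time polynomial in the alphabet size, $n$ and $1/\varepsilon$. The source may be any unknown i.i.d. source, or an unknown stationary Markov chain of fixed order with inverse-polynomial lower bounds on its transition probabilities. No margin is needed, and every $n\ge L$ is allowed. If $L$ is known and negative examples have at least inverse-polynomial probability, we can also recover exactly the sites of a new sequence with probability $1-\varepsilon$. Under a corresponding signal condition, this holds when the label probability is an unknown nondecreasing function of the number of disjoint sites. In contrast, the problem for arbitrary distributions is as hard as learning DNF formulas, and for position-specific matrices the labels need not determine the sites.

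## 1 Introduction

Hydropathic indices are a standard tool for finding transmembrane domains in proteins [13]. Each residue has a score that does not depend on its position, and a sliding window is reported when its total is high. It is easier to learn that a protein has such a domain than to learn where the domain lies. This leads to the following problem: *given sequences labelled only by whether they contain a high-scoring window, derive an index and locate the windows.*

Akutsu, Bannai, Miyano and Ott [1] proved that deriving a position-specific score matrix (PSSM) from such examples is NP-hard. For hydropathic indices over an alphabet $\Sigma$, they gave an algorithm based on a hyperplane arrangement in dimension $|\Sigma|+1$. It is polynomial only for fixed $\Sigma$. They considered it too slow even for four letters and called for an improvement.

The problem is a case of multiple-instance learning, in which the windows of a sequence form a bag. Blum and Kalai [5] solved the case of independent instances, but adjacent windows share all but one letter. For dependent instances, Sabato and Tishby [15] need an agnostic learner for single instances, and no efficient one is known for halfspaces. Goel and Klivans [9] need a margin. The convolutional filter algorithm of [10] allows overlaps, but uses real-valued outputs averaged over the windows.

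We prove that for random sequences the alphabet size can be removed from the exponent. The result covers every i.i.d. source, and Markov sources of fixed order whose transition probabilities are not too small. The scores are arbitrary real numbers. The sequences may be so short that every two windows overlap. When $L$ is known and the labels carry an inverse-polynomial signal, defined in Section 3, the algorithm learns the classification of *individual windows*. It thus recovers positions that it has never been shown. To our knowledge, neither guarantee was known in time polynomial in $|\Sigma|$. Unlike the algorithm of [1], ours assumes random examples and allows a small error.

The proof has three steps. First, the first letter of a sequence lies in only one window, so its effect on the label gives statistical access to pairs consisting of a site and a neighbouring non-site. Second, the other windows may mask this effect, but a bounded number of cuts and pastes removes the masking. Third, an index that is correct on almost all such pairs is correct on almost all windows.

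## 2 Deriving an Index from Arbitrary Examples

Let $\sigma=|\Sigma|$. We write $S[i]$ for the $i$-th letter of a string $S$, and $S_{i,j}$ for $S[i]\cdots S[j]$. The *windows* of $S$ are its substrings $S_{j,j+L-1}$.

**Definition 1 (Index)**
An *index* is a function $f:\Sigma\to\mathbb R$, extended to strings by $f(u)=\sum_i f(u[i])$. A string $u$ of length $L$ is a *site* if $f(u)\ge0$. We write $N(S)$ for the largest number of pairwise disjoint windows of $S$ that are sites. The *standard label* of $S$ is $1$ if $N(S)\ge1$ and $0$ otherwise.

Threshold zero loses no generality, since a threshold $\Theta$ is absorbed by subtracting $\Theta/L$ from each score.

Some assumption on the examples is needed. The next reduction follows the idea used for rectangles in [2].

**Proposition 1.** Suppose that standard labels can be PAC learned under every distribution on $\Sigma^n$ in time polynomial in $\sigma$, $n$ and $1/\varepsilon$. Then DNF formulas can be PAC learned in polynomial time.

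(Proof) Consider a formula with $t$ terms on variables $x_1,\dots,x_L$. Use a letter $\#$ and letters $(j,i,q)$ for $j\le t$, $i\le L$ and $q\in\{0,1\}$. Encode an assignment as $B_1\#B_2\#\cdots\#B_t$, where $B_j=(j,1,x_1)\cdots(j,L,x_L)$. Put $f(\#)=-1$. Put $f(j,i,q)=-1$ if $x_i=q$ falsifies term $j$, and $0$ otherwise. The sites are exactly the blocks of the satisfied terms. The encoding depends on the formula only through $t$ and $L$. □

Such a DNF learner does not exist if there are local pseudorandom generators of every polynomial stretch [6].

## 3 Deriving an Index from Random Examples

For a stationary random process on $\Sigma$, let $P(u)$ be the probability of reading $u$ at a given position. The empty string has probability $1$. For a set of strings of equal length, $P$ denotes their total probability.

**Definition 2 (Source)**
A stationary process is a *$C$-source* if, for all strings $u,u'$,
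$$C^{-1}P(u)P(u')\le P(uu')\le C\,P(u)P(u').$$

Every i.i.d. source is a $1$-source, however rare its letters are. Markov chains are treated in Section 4. Letters of probability zero never occur, so we omit them from the analysis.

Fix $n\ge L$ and an unknown nondecreasing function $G:\{0,1,2,\dots\}\to[0,1]$. An *example* consists of the following:

- a string $S$ of length $n$ drawn from the source;
- a label $Y\in\{0,1\}$ with $\Pr[Y=1\mid S]=G(N(S))$;
- a *spare letter* $A$, drawn afresh from the conditional distribution of $S[1]$ given $S_{2,n}$.

The spare letter says nothing about $f$. For an i.i.d. source it is just the first letter of another example, and Section 4 shows how to generate it for an unknown Markov chain.

**Definition 3 (Signal)**
Let $\Delta(S)=G(N(S)+1)-G(N(S))$. Call $S$ *quiet* if it has no site among its first $L+1$ or its last $L+1$ windows (all windows, if there are fewer). The *signal* is
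$$\sum_{S\in\Sigma^n,\ S\text{ quiet}}P(S)\Delta(S).$$

For standard labels, the signal is the probability of a negative example. If the two classes are mislabelled at rates $\eta_0$ and $\eta_1$ with $\eta_0+\eta_1<1$, that probability is multiplied by $1-\eta_0-\eta_1$. For the label "at least $k$ disjoint sites", the signal is the probability that $S$ is quiet and $N(S)=k-1$.

For an index $v$, let
$$\mathrm{err}(v)=P\{u\in\Sigma^L:\ \text{exactly one of } f(u)\ge0,\ v(u)\ge0\text{ holds}\}.$$

**Problem 1 (Derivation of an index from random examples)**
We are given $\Sigma$, $L$, $C$, numbers $\gamma,\varepsilon,\delta\in(0,1)$, and independent examples from a $C$-source with signal at least $\gamma$. Find, with probability at least $1-\delta$, an index $v$ with $\mathrm{err}(v)\le\varepsilon$.

**Theorem 1.** For every $n\ge L$, Problem 1 can be solved in time polynomial in $\sigma$, $L$, $C$, $1/\gamma$, $1/\varepsilon$ and $\log(1/\delta)$, where drawing an example counts as one step.

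We need four lemmas. The first is the classical cycle lemma (see [16]).

**Lemma 1.** Let $d_1,\dots,d_k$ be real numbers with sum $D$. In some cyclic shift, the first $t$ terms sum to at most $tD/k$ for every $t\le k$. In some cyclic shift, the same holds for the last $t$ terms.

(Proof) Start just after a position where the partial sums of $d_i-D/k$ are largest. For the second claim, reverse the sequence. □

Let $H\subseteq\Sigma^L$ be the set of sites, and let $\pi=P(H)$. The first window of a quiet string is not a site, so $1-\pi\ge\gamma$.

A triple $(a,b,c)\in\Sigma\times\Sigma\times\Sigma^{L-1}$ is *critical* if
$$f(ac)<0\le f(bc).$$
Its *weight* is $w(a,b,c)=P(a)P(b)P(c)$, and the weight of a set of triples is the sum of their weights. Let $E$ be the set of critical triples. For an index $v$, let $E_v\subseteq E$ consist of those for which $v(ac)<0\le v(bc)$ fails. Both sets are closed under permuting the letters of $c$.

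The next lemma says that it suffices to be correct on critical triples. Routing paths inside a halfspace by reordering coordinates is an idea from the analysis of knapsack walks [14]. Inequality (1) is analogous to the expansion of large monotone sets [7].

**Lemma 2.** We have $\pi(1-\pi)\le C^7L^2w(E)$. Moreover, every index $v$ satisfies
$$\mathrm{err}(v)\,\bigl(w(E)-w(E_v)\bigr)\le C^8L^2\,w(E_v).$$

(Proof) Let $V^+=\{u\in\Sigma^L:v(u)\ge0\}$ and $V^-=\Sigma^L\setminus V^+$. For $V\in\{V^+,V^-\}$, let $E(V)$ be the set of critical triples with $ac,bc\in V$. We first prove
$$P(V\cap H)\,P(V\setminus H)\le C^7L^2\,w(E(V)).\tag{1}$$

Take $X\in V\cap H$ and $X'\in V\setminus H$, and put $d_i=v(X'[i])-v(X[i])$. Apply Lemma 1 to the $d_i$ if $V=V^-$, and to the $-d_i$ if $V=V^+$. Suppose that the shift starts after position $r$, where $0\le r<L$. Write $X=X_1X_2$ and $X'=X'_1X'_2$ with $|X_1|=|X'_1|=r$, and put
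$$W=X_2X_1X'_2X'_1 .$$
For $0\le t\le L$, the $v$-score of window $t+1$ of $W$ is $v(X)$ plus the first $t$ shifted differences. This is at most $(1-t/L)v(X)+(t/L)v(X')$ if $V=V^-$, and at least that number if $V=V^+$. In both cases, every window of $W$ lies in $V$.

The first window of $W$ is a site and the last is not. Hence $W$ contains, at one of $L$ positions, a substring $bca$ with $(a,b,c)\in E(V)$. By stationarity, the strings of length $2L$ with this property have total probability at most
$$L\sum_{(a,b,c)\in E(V)}P(bca)\le C^2L\,w(E(V)).$$
We obtained $W$ by two cuts and three joins, so $P(W)\ge C^{-5}P(X)P(X')$. Each $W$ comes from at most $L$ pairs $(X,X')$, one for each $r$. This proves (1).

Taking $v=0$ and $V=V^+=\Sigma^L$ gives the first claim.

For general $v$, each triple in $E\setminus E_v$ has $bc\in V^+\cap H$ and $ac\in V^-\setminus H$. Since $P(b)P(c)\le CP(bc)$ and $P(a)P(c)\le CP(ac)$, both $P(V^+\cap H)$ and $P(V^-\setminus H)$ are at least $(w(E)-w(E_v))/C$. Substitute these bounds into the two instances of (1) and add. The second claim follows, because $\mathrm{err}(v)=P(V^+\setminus H)+P(V^-\cap H)$, and $E(V^+)$ and $E(V^-)$ are disjoint subsets of $E_v$. □

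We cannot sample critical triples directly. Instead we use the following quantity, defined for every triple and summed over sets as before:
$$\nu(a,b,c)=\Pr[Y=1,\ S_{1,L}=bc,\ A=a]-\Pr[Y=1,\ S_{1,L}=ac,\ A=b].$$
Note that $\nu(a,b,c)=-\nu(b,a,c)$, and that $\nu$ is at most $1$ on every set of triples.

**Lemma 3.** If $f(a)\le f(b)$, then $0\le\nu(a,b,c)\le C^2w(a,b,c)$, and $\nu(a,b,c)=0$ unless the triple is critical.

(Proof) Conditioning on $S_{2,n}=cy$ gives
$$\nu(a,b,c)=\sum_{y\in\Sigma^{n-L}}\frac{P(acy)P(bcy)}{P(cy)}\,\bigl(G(N(bcy))-G(N(acy))\bigr).\tag{2}$$
The strings $acy$ and $bcy$ have the same windows except the first. If the triple is not critical, their sites have the same positions, and every term is zero. If it is critical, $bcy$ has one additional site, so the difference in (2) lies in $[0,1]$. The fraction is within a factor $C^2$ of $P(a)P(b)P(cy)$. Summing over $y$ gives the upper bound. □

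The main point is that $\nu$ does not miss any substantial part of $E$, even when all windows overlap. Put
$$\lambda=\frac{\gamma^2}{4C^6L^3}.$$

**Lemma 4.** If $F\subseteq E$ is closed under permuting the letters of $c$, then $\nu(F)\ge\lambda\,w(F)^2$.

(Proof) If $n=L$, then $G(1)-G(0)\ge\gamma$. Thus (2) gives $\nu(F)\ge\gamma C^{-2}w(F)$, which suffices. Assume $n>L$ and $w(F)>0$. We construct continuations $y=ez$ in (2), where $e$ is a single letter.

*Choice of $z$.* Let $Z$ be the set of strings of length $n-L-1$ in which every prefix shorter than $L$ has $f$-score at most $0$. We claim that
$$\sum_{z\in Z}P(z)\Delta(z)\ge\gamma/L.\tag{3}$$
Let $S\in\Sigma^n$ be quiet. Put $T_0=0$ and $T_t=f(S_{1,t})$, and choose $r\in\{0,\dots,L-1\}$ maximizing $T_r$. For $L\le t\le\min(n,2L-1)$, the window ending at $t$ is not a site, so $T_t<T_{t-L}\le T_r$. Therefore
$$z=S_{r+1,\;r+n-L-1}\in Z.$$
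Every site of $S$ starts after position $L+1$ and ends by position $n-L-1$, so it lies inside $z$. Hence $N(z)=N(S)$ and $\Delta(z)=\Delta(S)$. For each fixed $r$, stationarity shows that the quiet strings assigned to $r$ contribute at most $\sum_{z\in Z}P(z)\Delta(z)$ to the signal. This proves (3).

*Choice of $e$.* Put $\tau=\gamma w(F)/(2L)$. For a letter $a$, let
$$\mathrm{Low}(a)=\{e\in\Sigma: f(e)\le f(a),\ f(e)<0\}.$$
Call $a$ *exceptional* if $P(\mathrm{Low}(a))<\tau$. Every non-site contains a letter of negative score. These letters therefore have total probability at least $(1-\pi)/L\ge\gamma/L\ge\tau$, and so an exceptional letter has negative score.

If $a$ is an exceptional letter of largest score, then all exceptional letters lie in $\mathrm{Low}(a)$. Their total probability is thus less than $\tau$. Let $F'$ consist of the triples in $F$ whose first entry is not exceptional. Then $w(F')\ge w(F)-\tau\ge w(F)/2$.

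*Rotation of $c$.* Fix $(a,b,c)\in F'$. By Lemma 1, there is a cyclic shift $c^*$ of $c$ whose suffix of length $t$ has score at most $tf(c)/(L-1)$ for every $t$. If $L=1$, let $c^*$ be empty. For $e\in\mathrm{Low}(a)$, every nonempty suffix of $c^*e$ then has score at most
$$\max\{f(e),\ f(e)+f(c)\}<0,$$
because $f(e)+f(c)\le f(ac)<0$.

Let $z\in Z$. A window of $c^*ez$ that starts in $c^*e$ is a nonempty suffix of $c^*e$ followed by a prefix of $z$ shorter than $L$. It is therefore not a site. So the sites of $ac^*ez$ are exactly those inside $z$. The string $bc^*ez$ has the one further site $bc^*$, which is disjoint from $z$. It follows that
$$G(N(bc^*ez))-G(N(ac^*ez))=\Delta(z).$$

All terms of (2) are nonnegative for a critical triple, so we may keep only those with $y=ez$. Using $P(c^*)\ge C^{-2}P(c)$ and (3), we obtain
$$\nu(a,b,c^*)\ \ge\ C^{-4}P(a)P(b)P(c^*)\,P(\mathrm{Low}(a))\sum_{z\in Z}P(z)\Delta(z)\ \ge\ \frac{\tau\gamma}{C^6L}\,w(a,b,c).$$
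The triple $(a,b,c^*)$ lies in $F$ and comes from at most $L$ triples of $F'$. Since $\nu\ge0$ on $F$,
$$\nu(F)\ge\frac{\tau\gamma}{C^6L^2}\cdot\frac{w(F)}2=\lambda\,w(F)^2.\qquad\square$$

We use one published algorithm. A *statistical query* [12] to a distribution $\mathcal D$ on labelled points specifies an efficiently computable function $\varphi$ with values in $[-1,1]$ and a tolerance $t\in(0,1)$. The answer is any number within $t$ of $\mathbb E_{\mathcal D}\,\varphi$.

**Fact** (Dunagan and Vempala [8], following [4]; see [3] for the statistical query formulation). Let $\mathcal D$ be any distribution on labelled points of $\{0,\dots,L\}^\sigma$ whose two classes are strictly separated by a hyperplane through the origin. Using only statistical queries, a randomized algorithm finds, with probability at least $1-\delta$, a halfspace through the origin with error at most $\xi$ under $\mathcal D$. Its running time and inverse tolerance are polynomial in $\sigma$, $L$, $1/\xi$ and $\log(1/\delta)$.

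The published bounds depend polynomially on the logarithm of the inverse margin. For these integer points, Cramer's rule gives a separator for which this logarithm is $O(\sigma\log(2\sigma L))$.

(Proof of Theorem 1) Define
$$\beta=\frac{\varepsilon\gamma}{C^7L^2},\qquad \rho=\lambda\beta^2,\qquad \omega=\frac{\rho}{4C^2},\qquad \theta=\frac{\varepsilon\omega}{2C^8L^2},\qquad \xi=\frac{\lambda\theta^2}{4}.$$
These numbers are inverse polynomial in the parameters, and they satisfy $\theta\le\omega/2$ and $\xi\le\rho/8$.

For any function $\psi$ from triples to $[-1,1]$, the definition of $\nu$ gives
$$\sum_{a,b,c}\nu(a,b,c)\psi(a,b,c)=\mathbb E\bigl[Y\bigl(\psi(A,S[1],S_{2,L})-\psi(S[1],A,S_{2,L})\bigr)\bigr].\tag{4}$$
Thus we can estimate the left side by averaging over fresh examples. We make polynomially many estimates, each to inverse-polynomial accuracy. By Hoeffding's inequality, polynomially many examples make all of them accurate with probability at least $1-\delta/2$. Assume that this happens.

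*Step 1: compare letters.* For all $a,b$, estimate $\nu_{ab}=\sum_c\nu(a,b,c)$ within $\xi/\sigma^2$. Let $Q$ be the set of pairs whose estimate exceeds $\xi/\sigma^2$.

A pair in $Q$ has $\nu_{ab}>0$, so $f(a)<f(b)$ by Lemma 3 and antisymmetry. On triples with $(a,b)\in Q$, the function $\nu$ is therefore nonnegative and supported on critical triples. Call this set of critical triples $E^Q$. A pair outside $Q$ has $\nu_{ab}\le2\xi/\sigma^2$, so
$$\nu(E\setminus E^Q)\le2\xi.$$
Let $M=\nu(E^Q)$. The sum $\hat M$ of the estimates over $Q$ is within $\xi$ of $M$.

*Step 2: test whether sites are negligible.* If $\hat M<\rho/2$, output the constant index $-1$, whose error is $\pi$. In this case $\nu(E)<\rho/2+3\xi<\rho$. Lemma 4 gives $w(E)<\beta$, and Lemma 2 gives $\pi\gamma\le\pi(1-\pi)<\varepsilon\gamma$. So the output is correct.

Otherwise $M\ge\rho/4$, and Lemma 3 gives $w(E)\ge\omega$.

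*Step 3: separate the critical triples.* Let $\chi(u)\in\{0,\dots,L\}^\sigma$ be the vector of letter counts of a window $u$. Define a distribution $\mathcal D$ as follows. Choose $(a,b,c)\in E^Q$ with probability $\nu(a,b,c)/M$, and return $(\chi(bc),1)$ or $(\chi(ac),0)$ with equal probability. Adding a sufficiently small positive constant to all scores of $f$ gives a strict separator through the origin.

To answer a query $\varphi$ with tolerance $t$, put
$$\psi(a,b,c)=\tfrac12\bigl(\varphi(\chi(bc),1)+\varphi(\chi(ac),0)\bigr)$$
for $(a,b)\in Q$, and $\psi=0$ otherwise. Then (4) equals $M\,\mathbb E_{\mathcal D}\,\varphi$. Estimate both this number and $M$ within $t\rho/16$. Since $M\ge\rho/4$, the ratio of the estimates is within $t$ of $\mathbb E_{\mathcal D}\,\varphi$.

Run the algorithm of the Fact with error $\xi$ and failure probability $\delta/2$. Output the normal vector of its halfspace as the index $v$.

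For each triple in $E_v$, at least one of $ac$ and $bc$ is misclassified. Hence $\nu(E_v\cap E^Q)\le2\xi M\le2\xi$, and so $\nu(E_v)\le4\xi=\lambda\theta^2$. Lemma 4 gives $w(E_v)\le\theta$. Finally, Lemma 2 gives
$$\mathrm{err}(v)\le\frac{C^8L^2\theta}{\omega/2}=\varepsilon.\qquad\square$$

## 4 Locating Sites and Classifying Sequences

In this section the learner receives only pairs $(S,Y)$. The source is unknown and is one of the following:

- an i.i.d. source, for which we put $C=1$;
- a stationary Markov chain of known order $k$ with all transition probabilities at least a known $\alpha>0$, for which we put $C=\alpha^{-k}$.

**Corollary 1.** Suppose that $L$ is known and the signal is at least a given $\gamma>0$. In time polynomial in $\sigma$, $n$, $C$, $1/\gamma$, $1/\varepsilon$ and $\log(1/\delta)$, we can find, with probability at least $1-\delta$, an index with the following property. On a new string of length $n$ from the source, it marks exactly the true sites with probability at least $1-\varepsilon$.

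(Proof) For the Markov chain, expand $P(uu')/P(u)$ and $P(u')$ as products of conditional probabilities of successive letters of $u'$. Only the first $k$ factors can differ, and all factors lie in $[\alpha,1]$. So the chain is a $C$-source.

The conditional distribution of $S[1]$ given $S_{2,n}$ depends only on $S_{2,\min(k+1,n)}$. To obtain a spare letter, draw fresh strings until one agrees with $S$ on these positions, and take its first letter. Each draw succeeds with probability at least $1/C$, so polynomially many draws supply all spare letters except with probability $\delta/2$. For an i.i.d. source one draw suffices.

Apply Theorem 1 with error $\varepsilon/n$ and failure probability $\delta/2$, and take a union bound over the windows. □

For classification, neither the signal nor the window length has to be known or restricted.

**Corollary 2.** Suppose that the examples have the standard labels of an unknown index with unknown window length $L\le n$. In time polynomial in $\sigma$, $n$, $C$, $1/\varepsilon$ and $\log(1/\delta)$, we can find, with probability at least $1-\delta$, an index and a window length that mislabel a new string with probability at most $\varepsilon$.

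(Proof) For each length in $\{1,\dots,n\}$, run Corollary 1 with $\gamma=\varepsilon/2$, error $\varepsilon/2$ and failure probability $\delta/2$. Abandon any run that exceeds its time bound. Add the zero index, which labels every string positive, to the resulting candidates.

If negative examples have probability less than $\varepsilon/2$, the zero index has error less than $\varepsilon/2$. Otherwise the signal is at least $\varepsilon/2$, and the run with the true length gives error at most $\varepsilon/2$. Estimate the error of every candidate within $\varepsilon/4$ on $O(\varepsilon^{-2}\log(2n/\delta))$ fresh examples, and return the best. □

Corollary 1 has no analogue for PSSMs, even if they are arbitrarily close to being position non-specific.

**Proposition 2.** Let $L\ge3$, $n\ge2L-2$ and $0<\eta<1$. There are an i.i.d. source, an index, and a PSSM whose entries are within $\eta$ of that index, with the following properties. The index and the PSSM give the same standard label to every string of length $n$, and the signal is at least $1/4$. Their sets of sites differ with probability at least $1/6$.

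(Proof) Let $\Sigma=\{0,1\}$ and $P(1)=1/n$, and use threshold $1$. The index scores the letter $0$ as $0$ and the letter $1$ as $1$. The PSSM does the same, except that it scores the letter $1$ as $1-\eta$ in columns $2,\dots,L-1$.

Since $n\ge2L-2$, each position is the first or last position of some window. So both label a string positive exactly when it contains a $1$. The signal is $(1-1/n)^n\ge1/4$.

If a string has a single $1$, at neither end, then some window has it in an interior column. That window is a site for the index but not for the PSSM. Since $n\ge4$, such strings have probability $\frac{n-2}{n}(1-1/n)^{n-1}\ge1/6$. □

## 5 Concluding Remarks

We have shown that, for i.i.d. sources and for fixed-order Markov sources whose transition probabilities are not too small, a hydropathic index can be derived from sequence labels in time polynomial in the alphabet size. When the window length is known and the signal is at least inverse polynomial, the sites are recovered as well.

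The polynomial has high degree, and we do not propose the algorithm for practical use. As in the method of Blum and Kalai [5] for independent instances, its statistical queries use only one instance from each bag. Here that instance is the first window, whereas the ends of real proteins are often atypical. It would be useful to obtain the same guarantees from interior windows.

Karlin and Altschul [11] studied position non-specific scores for segments of unrestricted length. Our proof does not cover that model. When changing the first letter changes the label, we learn where the responsible segment starts, but not where it ends. We do not know whether such scores can be derived from random labelled sequences in time polynomial in $\sigma$ and $n$.
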